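# Who Benefits? Minimax Rates for the Share of Beneficiaries and for Equal Opportunity Constraints under Hölder Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Equal opportunity in treatment allocation compares groups among the patients whose conditional average treatment effect (CATE) is positive. Enforcing it requires averages over this unobserved set, starting with its size. We determine how accurately these can be estimated. Let the CATE be $\gamma$-Hölder in $d$ covariates that satisfy the strong density condition, and let its distribution function have smoothness $\kappa\ge1$ at zero. Suppose that bounded unbiased pseudo-outcomes are available, as in a randomized trial with a known censoring law. With $r=d/\gamma$, the minimax exponent is

$$\rho=\max\Big\{\frac1{2+r},\ \inf_{j\in\mathbb N}\frac{\kappa}{D_j}\Big\},\qquad D_j=\Big(1+\frac{\kappa-1}{j}\Big)\Big(2+r-\frac rj\Big)+\frac1j .$$

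The rate $n^{-\rho}$ is exact up to constants when $\kappa>(2r+1)/(r+2)$, and up to $n^{o(1)}$ otherwise. The upper bound holds for every $\gamma$ if the covariate density is known, and does not need that knowledge when $\gamma\ge d/4$. Every positive integer $j$ determines the rate for some $(r,\kappa)$, so the problem has infinitely many phases. None of them has a root-$n$ rate.

## 1 Introduction

### 1.1 Background

Wang et al. (2025), building on Kim and Zubizarreta (2023), estimate treatment effects from censored data under fairness constraints. Their equal opportunity constraint conditions on the event that the CATE $\tau$ is positive. Their theory assumes that this constraint can be estimated at the root-$n$ rate, and they support the assumption with a margin condition and a sufficiently accurate plug-in estimator.

When $\tau(X)$ has a positive density at zero, the margin exponent is one. The plug-in argument then needs the entire CATE function at better than the root-$n$ rate. This leaves a basic question: how well can any method estimate the share of patients who benefit, and the fairness constraint built on it?

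### 1.2 Related Works

Levy and van der Laan (2018) estimate a kernel-smoothed distribution function of the CATE. Munch and Gerds (2026) show that the unsmoothed function is not pathwise differentiable. They leave its minimax rate open and conjecture the rate $n^{-1/3}$ when the function is differentiable. Chen and Gao (2025) and Chen, Chen and Gao (2025) obtain the rate $n^{-\gamma/(2\gamma+1)}$ for sufficiently smooth effects whose gradient does not vanish on the decision boundary. We make no gradient assumption. Bonvini et al. (2023) study estimation of the set of beneficiaries itself.

Two classical theories lie at the ends of our scale. Smooth integral functionals have rate $n^{-\min\{1/2,\,4\gamma/(4\gamma+d)\}}$ (Bickel and Ritov, 1988; Birgé and Massart, 1995). For the nonsmooth $L_1$ norm, plug-in estimation is optimal up to logarithms (Lepski et al., 1999).

We borrow several tools. Truncating products of multiscale expansions comes from Kerkyacharian and Picard (1996) and Robins et al. (2008). Estimating each factor on its own fold follows Newey and Robins (2018). Moment-matching priors come from Lepski et al. (1999) and Cai and Low (2011). The design class and the plug-in analysis are those of Audibert and Tsybakov (2007).

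### 1.3 Contributions

All results concern Hölder effects, the strong density condition, and bounded pseudo-outcomes with negligible bias.

1. We find the minimax exponent for all $\gamma>0$, $d\ge1$ and $\kappa\ge1$. For $\gamma<d/4$, the upper bound may require a known covariate density.
2. We construct a multiscale estimator that, together with the plug-in estimator, attains this exponent. No logarithm is lost when $\kappa>(2r+1)/(r+2)$, which includes every $\kappa\ge2$.
3. For $\kappa=1$ the exponent is $\gamma/(2\gamma+d)$. Over these classes, the conjectured exponent $1/3$ is therefore correct only when $\gamma=d$.
4. Under a margin condition alone, with exponent $\alpha<d/\gamma$, no estimator improves polynomially on the plug-in rate.
5. Under nondegeneracy conditions, the exponent $\rho$ carries over to the equal opportunity constraint and the fair CATE coefficients. It cannot be improved for general bases.

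## 2 Methodology

### 2.1 Motivating Example

Consider a trial with three continuous covariates and a Lipschitz CATE, and suppose that $\tau(X)$ has a Lipschitz density near zero. Counting the patients with a positive estimated effect has the error guarantee $n^{-1/5}$. Theorem 3.3 shows that the optimal rate is $n^{-8/23}$. Reaching it requires correcting for fluctuations of $\tau$ that are too fine to be located from the data.

### 2.2 Problem Setup

Each patient has covariates $X\in\mathbb R^d$, a group $S\in\{0,1\}$, a treatment $A\in\{0,1\}$, a survival time $T$ truncated at the end of the study, and a censoring time $C$. We observe $(X,S,A)$, $U=T\wedge C$ and $\Delta=\mathbb 1\{T\le C\}$. Assume consistency, no unmeasured confounding, and $C\perp T\mid X,S,A$.

Let $\pi(X,S)$ be the propensity score and $G(t\mid X,S,A)=\mathbb P(C\ge t\mid X,S,A)$. If $\pi$, $1-\pi$ and $G$ are bounded away from zero over the study period, the pseudo-outcome

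$$Y=\Big(\frac A\pi-\frac{1-A}{1-\pi}\Big)\frac{\Delta U}{G(U\mid X,S,A)}$$

is bounded and has conditional mean $\tau=\mathbb E\{T(1)-T(0)\mid X,S\}$. An imputed or doubly robust pseudo-outcome, fitted on an independent sample, has conditional mean $m=\tau+\epsilon$ for some bias $\epsilon$.

**Goal.** Until Section 3.3 we work within one group, omit $S$, and observe $n$ i.i.d. pairs $(X_i,Y_i)$. For a known function $|g|\le1$, define

$$\theta_g(t)=\mathbb E\big[g(X)\mathbb 1\{\tau(X)>t\}\big].$$

The target is $\theta_g=\theta_g(0)$. The share who benefit is $\theta=\theta_1$.

Write $r=d/\gamma$ and $\xi_n=n^{-1/(2+r)}$, the pointwise rate for $\tau$. The numbers in the abstract can be rewritten as

$$D_j=2+r+\frac{\kappa(2+r)-2r-1}{j}-\frac{(\kappa-1)r}{j^2}.\tag{1}$$

Put $D=\sup_{j\ge1}D_j$, so that $\rho=\max\{1/(2+r),\kappa/D\}$. If $\kappa>(2r+1)/(r+2)$, then $D>2+r$ and the supremum is attained. Otherwise $D=2+r$.

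We use the following conditions, with a constant $B$.

- **(C1)** $|Y|\le B$ and $\mathbb E(Y\mid X)=m(X)=\tau(X)+\epsilon(X)$.
- **(C2) Strong density.** $X$ has a density between $1/B$ and $B$ on its support $\mathcal X\subset[-B,B]^d$. Each ball of radius $h\le1$ centered in $\mathcal X$ meets $\mathcal X$ in volume at least $h^d/B$.
- **(C3)** $\tau$ extends to $\mathbb R^d$ with $\gamma$-Hölder norm at most $B$.
- **(C4) Margin.** $\mathbb P(|\tau(X)|\le t)\le Bt^\alpha$ for all $t>0$.
- **(C5)** Some polynomial $\Pi$ of degree less than $\kappa$ satisfies $|\theta_g(t)-\Pi(t)|\le B|t|^\kappa$ for $|t|\le1/B$.
- **(C6)** Either the density of $X$ is known, or $r(\kappa+1)/2<D$.

Whenever (C5) is imposed, we take $\alpha=1$. The inequality in (C6) holds if $\gamma\ge d/4$, because then $D_2>r(\kappa+1)/2$.

### 2.3 Proposed Framework

Let $\kappa>1$. Choose a fixed $\eta>0$ and a bandwidth $\lambda$ such that

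$$n\lambda^{D}\ge1,\qquad \lambda\ge n^{2\eta}\xi_n,\qquad \lambda^{\kappa-1}\le n^{-2\eta}.\tag{2}$$

**Smoothing.** Let $K$ be a smooth kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil\kappa\rceil$. Replace $\mathbb 1\{t>0\}$ by $H(t)=\int_{-\infty}^{t/\lambda}K$.

Let $\widehat m_h$ be the local polynomial smoother of Appendix A, and let the pilot $\widehat\tau$ be this smoother with $h^\gamma=\xi_n$. Set

$$u=m-\widehat\tau,\qquad w_j=g\,H^{(j)}(\widehat\tau)/j!,\qquad J=\lceil\kappa/\eta\rceil .$$

Taylor expansion reduces the problem to estimating $\int w_ju^j\,dP_X$ for $j\le J$.

**Expansion across scales.** For integers $l\ge\underline l=\lfloor\eta\log_2n\rfloor$, put $a_l=2^{-l}\lambda$ and $h_l=a_l^{1/\gamma}$. For $j\ge2$ and a tuple $\boldsymbol l=(l_1,\dots,l_{j-1})$ of such integers, define

$$l^+=\max_q l_q,\qquad \sigma(\boldsymbol l)=l^+-\min_ql_q,\qquad |\boldsymbol l|=l^++\sum_ql_q .$$

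With $\Lambda=(\kappa-1)\log_2(1/\lambda)$, we retain the tuples in

$$\mathcal L_j=\big\{\boldsymbol l:\ |\boldsymbol l|\le\Lambda+(j+1)\log_2(1+\sigma(\boldsymbol l))\big\}.\tag{3}$$

Let $\bar l$ be the largest level occurring in $\mathcal L_2,\dots,\mathcal L_J$, or $\underline l$ if these sets are empty.

Hold the pilot fixed. Define $u_l=\mathbb E\widehat m_{h_l}-\widehat\tau$ for $\underline l\le l\le\bar l$, with $u_{\underline l-1}=0$ and $u_l=u$ for $l>\bar l$. Put $v_l=u_l-u_{l-1}$, so that $u=\sum_lv_l$. If $l^+$ occurs $k$ times in $\boldsymbol l$, set $\bar u_{\boldsymbol l}=(ku_{l^+}+u_{l^+-1})/(k+1)$. Then

$$u^j=j\sum_{\boldsymbol l}(u-\bar u_{\boldsymbol l})\prod_{q=1}^{j-1}v_{l_q}.\tag{4}$$

To see this, expand $(\sum_lv_l)^j$ and delete one largest index from each $j$-tuple. Counting orderings, a deleted index larger than $l^+$ has weight $j$, and one equal to $l^+$ has weight $j/(k+1)$. Finally, $u-\bar u_{\boldsymbol l}=\sum_{l>l^+}v_l+v_{l^+}/(k+1)$.

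### 2.4 Estimation

Use a pilot fold and folds $0,1,\dots,J$, with independent Poisson sizes of mean $n'=n/(2J+4)$. If these sizes sum to more than $n$, an exponentially unlikely event, output zero. Write $\mathbb P_0$ for the sum over fold $0$ divided by $n'$.

Let $\widehat v_l^{(q)}$ and $\widehat{\bar u}{}^{(q)}_{\boldsymbol l}$ be the unbiased estimators obtained by replacing each $\mathbb E\widehat m_h$ with $\widehat m_h$ from fold $q$. Define

$$T_{j,\boldsymbol l}=\mathbb P_0\Big[w_j\,(Y-\widehat\tau)\prod_{q<j}\widehat v^{(q)}_{l_q}\Big]-\int w_j\,\widehat{\bar u}{}^{(j)}_{\boldsymbol l}\prod_{q<j}\widehat v^{(q)}_{l_q}\,dP_X .$$

When $P_X$ is unknown, replace it by $\mathbb P_0$. The estimator is

$$\widehat\theta_g=\mathbb P_0\big[w_0+w_1(Y-\widehat\tau)\big]+\sum_{j=2}^J\ \sum_{\boldsymbol l\in\mathcal L_j}j\,T_{j,\boldsymbol l},\tag{5}$$

clipped to $[-1,1]$. The plug-in estimator is $\mathbb P_0[g\mathbb 1\{\widehat\tau>0\}]$, computed with two Poisson folds.

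## 3 Theoretical Properties

### 3.1 Risk of the Estimators

The first bound is standard (Audibert and Tsybakov, 2007).

**Lemma 3.1.** *Under (C1)–(C4) and $\|\epsilon\|_\infty\le B\xi_n$, the plug-in estimator has mean absolute error $O(n^{-1/2}+\xi_n^\alpha)$.*

**Theorem 3.2.** *Assume (C1)–(C6), $\kappa>1$, (2), and $\|\epsilon\|_\infty\le B\lambda^\kappa$. Then, uniformly over these laws and over $g$,*

$$\mathbb E|\widehat\theta_g-\theta_g|\lesssim\lambda^\kappa .$$

### 3.2 Minimax Rates

Let $\mathcal R_n=\inf_{\widehat\theta}\sup\mathbb E|\widehat\theta-\theta|$, where the supremum is over laws satisfying (C1)–(C5) with $g=1$ and $\epsilon=0$.

**Theorem 3.3.** *Let $\gamma>0$, $d\ge1$ and $\kappa\ge1$. Assume (C6), and let $B$ be sufficiently large in terms of $(d,\gamma,\kappa)$.*

*(i) If $\kappa>(2r+1)/(r+2)$, then $\mathcal R_n\asymp n^{-\rho}$.*

*(ii) Otherwise $\rho=\kappa/(2+r)$ and $\mathcal R_n=n^{-\rho+o(1)}$.*

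*The upper bounds also hold for every $g$ satisfying (C5), and with bias $\|\epsilon\|_\infty\le Bn^{-\rho}$. The lower bounds hold even if the covariate density is revealed and $\theta_1(\cdot)$ is infinitely differentiable on $[-1/B,1/B]$, with $\kappa$-Hölder norm at most $B$ there.*

The numbers $D_j$ have a simple interpretation. Patients with $|\tau|\lesssim\lambda$ have mass of order $\lambda$. Perturb their effects by amounts of order $a$, on about $\lambda a^{-r}$ cells of volume $a^r$. Two perturbation laws that first differ in their $j$-th moment change $\theta$ by about $\lambda(a/\lambda)^j$, and (C5) permits a change of $\lambda^\kappa$. The two laws cannot be distinguished if $\lambda a^{-r}(na^{2+r})^j\lesssim1$. Solving these relations gives $\lambda=n^{-1/D_j}$.

Under the margin condition alone, there is no polynomial gain over plug-in estimation.

**Theorem 3.4.** *Let $0<\alpha<d/\gamma$ and let $B$ be sufficiently large. Over laws satisfying (C1)–(C4) with $\epsilon=0$ and unknown covariate density, the minimax risk for $\theta$ is*

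$$n^{-\min\{1/2,\ \alpha\gamma/(2\gamma+d)\}+o(1)}.$$

*In this range, root-$n$ estimation is possible if and only if $\alpha\ge1+d/(2\gamma)$.*

### 3.3 Consequences for Equal Opportunity

For a basis $\boldsymbol b(X,S)$ with entries in $[-1,1]$, let

$$\boldsymbol f=\mathbb E[\boldsymbol b\mid S=1,\tau>0]-\mathbb E[\boldsymbol b\mid S=0,\tau>0].$$

The fair coefficient vector of Wang et al. (2025) under this constraint is

$$\beta^*=\arg\min\big\{\mathbb E(\tau-\beta^\top\boldsymbol b)^2:\ |\beta^\top\boldsymbol f|\le\delta\big\}.$$

**Corollary 3.5.** *Suppose that each group satisfies (C1)–(C6) with $\epsilon=0$, for $g=1$ and for every entry of $\boldsymbol b$. Suppose also that $\mathbb P(S=s,\tau>0)\ge1/B$ for both groups, $\mathbb E\boldsymbol b\boldsymbol b^\top\succeq I/B$, and $\|\boldsymbol f\|\ge1/B$.*

*(i) Both $\boldsymbol f$ and $\beta^*$ can be estimated, uniformly in probability, at the rate in Theorem 3.3.*

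*(ii) For $\delta=0$ and large $B$, there is a two-dimensional basis for which the lower bounds of Theorem 3.3 apply to both.*

Since $D\ge D_1=2\kappa+1$, we always have $\rho<1/2$. The root-$n$ assumption that Wang et al. place on the constraint therefore cannot hold uniformly over these classes for general bases, whichever estimator is used.

## 4 Examples

**Bounded density.** For $\kappa=1$, $\rho=\gamma/(2\gamma+d)$. This remains the exponent if the distribution function is required to be differentiable near zero with bounded derivative. It equals the conjectured $1/3$ exactly when $\gamma=d$.

**Lipschitz density.** For $\kappa=2$, the following exponents give rates that are exact up to constants. The covariate density may be unknown for $r<54/11$.

| $r=d/\gamma$ | Governing order | $\rho$ |
|---|---|---|
| $(0,1/2]$ | plug-in | $1/(2+r)$ |
| $[1/2,2]$ | $1$ | $2/5$ |
| $[2,18/5]$ | $2$ | $8/(14+3r)$ |
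| $[18/5,36/7]$ | $3$ | $18/(27+8r)$ |
| $\big[\frac{3j(j-1)}{2j-1},\frac{3j(j+1)}{2j+1}\big]$ | $j\ge2$ | $2/(2+r+3/j-r/j^2)$ |

**Two covariates.** Take a Lipschitz CATE with $d=2$ and unknown density. For each $j\ge2$, order $j$ is the unique maximizer in (1) when $\kappa=(5j-4)/(4j-4)$. Infinitely many phases thus occur in this one model.

**Very smooth distributions.** As $\kappa\to\infty$, $\rho\to\min\{1/2,4\gamma/(4\gamma+d)\}$, the classical exponent for smooth functionals.

## 5 Conclusion

In the models studied here, the difficulty of counting beneficiaries depends jointly on the smoothness of the effect and the smoothness of its distribution. Any moment of the undetectable fluctuations of the effect can be the limiting one.

Several questions remain. The estimator is tuned with $\gamma$ and $\kappa$, and the subpolynomial factors in Theorems 3.3(ii) and 3.4 are undetermined. We do not treat unknown densities outside (C6), or nuisance bias larger than the target rate. The lower bounds use the freedom in the support allowed by (C2), so a particular design may admit faster rates.

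# Appendix

## A Definitions and Local Smoothers

The $\gamma$-Hölder norm bounds all derivatives up to order $\lceil\gamma\rceil-1$, together with the Hölder seminorm of exponent $\gamma-\lceil\gamma\rceil+1$ of the highest ones. Implicit constants do not depend on $n$ or on the law, and $n$ is taken sufficiently large.

Partition $\mathbb R^d$ into cubes $Q$ of side $h\le1$. Let $x_Q$ be the center of $Q$, and $Q^*$ the concentric cube of side $3h$. Let $V_Q(x)$ list the monomials of degree less than $\gamma$ in $(x-x_Q)/h$. On one fold, define

$$\widehat s_Q=\frac1{n'h^d}\sum_{X_i\in Q^*}V_Q(X_i)Y_i,\qquad \widehat\Omega_Q=\frac1{n'h^d}\sum_{X_i\in Q^*}V_Q(X_i)V_Q(X_i)^\top,$$

and $\Omega_Q=\mathbb E\widehat\Omega_Q$.

If $Q$ meets $\mathcal X$, then $\Omega_Q\succeq c_0I$ for a constant $c_0>0$. Indeed, $Q^*\cap\mathcal X$ has volume at least $h^d/B$. By compactness, the part of a fixed cube where a polynomial with unit coefficient vector is smaller than $t$ in modulus has volume tending to zero with $t$, uniformly in the polynomial.

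For $x\in Q$, set $\widehat m_h(x)=V_Q(x)^\top\Omega_Q^{-1}\widehat s_Q$ when the density is known. Otherwise use $\widehat\Omega_Q^{-1}$ if $\widehat\Omega_Q\succeq c_0I/2$, and output zero if not.

**Lemma A.1.** *Assume (C1)–(C3). If the density is unknown, assume also that $nh^d\ge n^c$ for some $c>0$. Uniformly in $x\in\mathcal X$,*

$$|\mathbb E\widehat m_h(x)-\tau(x)|\lesssim h^\gamma+\|\epsilon\|_\infty,\qquad \operatorname{Var}\widehat m_h(x)\lesssim(nh^d)^{-1}.$$

*The value $\widehat m_h(x)$ uses only observations within distance $O(h)$ of $x$. For $C(h^\gamma+\|\epsilon\|_\infty)\le t\le1$,*

$$\mathbb P\Big(\sup_{Q\cap\mathcal X}|\widehat m_h-\tau|\ge t\Big)\le Ce^{-c'nh^dt^2}.$$

*Proof.* With known density, the mean of the smoother reproduces the Taylor polynomial of $\tau$, which gives the bias bound. The variance formula and Bernstein's inequality for Poisson sums give the other bounds.

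With unknown density, the matrix test fails with probability at most $Ce^{-c'nh^d}$. When it passes, polynomial reproduction holds given the covariates. The conditional bias is then $O(h^\gamma+\|\epsilon\|_\infty)$ times $\#\{X_i\in Q^*\}/(n'h^d)$, and this factor has bounded mean. On the same event,

$$\widehat\Omega_Q^{-1}\widehat s_Q-\Omega_Q^{-1}\mathbb E\widehat s_Q=\widehat\Omega_Q^{-1}\big(\widehat s_Q-\widehat\Omega_Q\Omega_Q^{-1}\mathbb E\widehat s_Q\big).$$

The bracket is a centered Poisson sum of bounded terms divided by $n'h^d$. The variance and tail bounds follow as before. ∎

## B Proofs of the Upper Bounds

**Proof of Lemma 3.1.** The sign at $x$ can be wrong only if $|\widehat\tau(x)-\tau(x)|\ge|\tau(x)|$. By Lemma A.1, this has probability at most $C\exp\{-c(\tau(x)^2\wedge1)/\xi_n^2\}$. Integrating with (C4) gives $O(\xi_n^\alpha)$. The empirical average adds $O(n^{-1/2})$. ∎

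**Proof of Theorem 3.2.** By (2), $a_{\underline l}\asymp\lambda n^{-\eta}$ is at least $n^\eta\max(\xi_n,\lambda^\kappa)$. Lemma A.1 and a union bound give $\sup_{\mathcal X}|\widehat\tau-\tau|\le a_{\underline l}$, outside an event of superpolynomially small probability. Since the estimator is clipped, we may condition on such a pilot. For $j\ge1$, (C4) then gives

$$\|w_j\|_\infty\lesssim\lambda^{-j},\qquad P_X(w_j\ne0)\le\mathbb P(|\tau|\le2\lambda)\lesssim\lambda.\tag{6}$$

*Step 1: the retained levels.* Since $\sigma(\boldsymbol l)\le l^+\le|\boldsymbol l|/2$, every retained tuple satisfies

$$|\boldsymbol l|\le\Lambda+O(\log\log n),\qquad l^+\le\Lambda/2+O(\log\log n).\tag{7}$$

There are therefore $(\log n)^{O(1)}$ retained tuples, and their levels satisfy $a_l\ge\lambda^{(\kappa+1)/2}(\log n)^{-O(1)}\ge\lambda^\kappa$. If the density is unknown, (C6) and (2) give $nh_l^d\ge n^c$ for all $\underline l\le l\le\bar l$. Lemma A.1 and the convention for $l>\bar l$ now yield, on $\mathcal X$ and at all levels,

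$$|v_l|\lesssim a_l,\qquad |u-\bar u_{\boldsymbol l}|\lesssim a_{l^+},\qquad |u|+|\bar u_{\boldsymbol l}|\lesssim\lambda n^{-\eta}.\tag{8}$$

We also need a count. At most $(1+\sigma)^{j-1}$ tuples have a given spread $\sigma$ and a given value of $|\boldsymbol l|$, because that value and the offsets from the smallest entry determine the tuple.

*Step 2: bias.* By (C5),

$$\int gH(\tau)\,dP_X=\int K(y)\theta_g(\lambda y)\,dy=\theta_g+O(\lambda^\kappa).$$

By (C4), replacing $\tau$ with $m$ changes the left side by $O(\|\epsilon\|_\infty)$. Expanding $H(m)$ about $\widehat\tau$ to order $J$ leaves a remainder $O(n^{-\eta(J+1)})=O(\lambda^\kappa)$.

By independence of the folds,

$$\mathbb ET_{j,\boldsymbol l}=\int w_j(u-\bar u_{\boldsymbol l})\prod_qv_{l_q}\,dP_X .$$

For any tuple, (6) and (8) bound this integral by $C\lambda2^{-|\boldsymbol l|}$. By (3), (4) and the count, the omitted tuples contribute at most

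$$C\lambda2^{-\Lambda}\sum_{\sigma\ge0}(1+\sigma)^{j-1}(1+\sigma)^{-(j+1)}\lesssim\lambda^\kappa .$$

*Step 3: variance of one term.* We claim that

$$\operatorname{Var}T_{j,\boldsymbol l}\lesssim\sum_{A\subset\{1,\dots,j-1\}}W_A,\qquad W_A=\frac{n^{-2\eta(j-1-|A|)}}{n\lambda}\prod_{q\in A}\frac1{n\lambda^2h_{l_q}^d}.\tag{9}$$

Condition on folds $1,\dots,j$. By (6) and (8), the expected conditional variance of the first part of $T_{j,\boldsymbol l}$ is at most

$$\frac{C\lambda^{1-2j}}{n}\prod_{q<j}\Big(\frac1{nh_{l_q}^d}+\lambda^2n^{-2\eta}\Big)=C\sum_AW_A .$$

If the density is unknown, the second part obeys the same bound, since $\widehat{\bar u}{}^{(j)}_{\boldsymbol l}(x)$ then has bounded second moment.

The conditional mean is $\int w_j\prod_{q\le j}Z_q\,dP_X$, where $Z_q=\widehat v^{(q)}_{l_q}$ for $q<j$ and $Z_j=u-\widehat{\bar u}{}^{(j)}_{\boldsymbol l}$. Put $l_j=l^+$. These random fields are independent. Each has mean $O(\lambda n^{-\eta})$ and variance $O(1/(nh_{l_q}^d))$. By Poisson sampling, its covariance vanishes beyond distance $O(h_{l_q})$.

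Write each field as its mean plus a centered part and expand the product. The resulting terms are orthogonal. The term with centered factors in a nonempty set $I$ has variance at most

$$C\lambda^{1-2j}\,\big(\min_{q\in I}h_{l_q}^d\big)\,(\lambda n^{-\eta})^{2(j-|I|)}\prod_{q\in I}\frac1{nh_{l_q}^d}.$$

Remove from $I$ an index of largest level, choosing $j$ if $j\in I$, and call the remaining set $A$. The last display equals $CW_A$. This proves (9).

*Step 4: summation.* For $|A|=k-1$, substituting $h_l^d=\lambda^r2^{-rl}$ and the definition of $D_k$ gives

$$W_A=\lambda^{2\kappa}\,(n\lambda^{D_k})^{-k}\,n^{-2\eta(j-k)}\;2^{\,r\left(\sum_{q\in A}l_q-\frac{k-1}{k}\Lambda\right)}.$$

Here $n\lambda^{D_k}\ge1$ by (2). Since $\sum_Al_q\le(k-1)l^+$, we also have $k\sum_Al_q\le(k-1)|\boldsymbol l|$. If $k<j$, (7) therefore gives $W_A\le\lambda^{2\kappa}n^{-2\eta}(\log n)^{O(1)}$. The square roots of these terms, summed over all retained tuples, are $o(\lambda^\kappa)$.

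If $k=j$, then $\sum_{q<j}l_q\le(j-1)l^+-\sigma(\boldsymbol l)$, so $j\sum_{q<j}l_q\le(j-1)|\boldsymbol l|-\sigma(\boldsymbol l)$. Hence

$$W_A^{1/2}\le\lambda^\kappa\,2^{\frac{r(j-1)}{2j}(|\boldsymbol l|-\Lambda)}\,2^{-\frac{r\sigma(\boldsymbol l)}{2j}}.$$

Sum geometrically over $|\boldsymbol l|$ up to the limit in (3), and then over the spread. The total is at most

$$C\lambda^\kappa\sum_{\sigma\ge0}(1+\sigma)^{j-1+r(j+1)/2}\,2^{-r\sigma/(2j)}\lesssim\lambda^\kappa .$$

The first term of (5) has variance $O(1/(n\lambda))=O(\lambda^{2\kappa})$, because $D_1=2\kappa+1$. Minkowski's inequality completes the proof. ∎

**Upper bounds in Theorem 3.3.** If $\rho=1/(2+r)$, which includes $\kappa=1$, use Lemma 3.1. Otherwise $\kappa>1$ and $\rho=\kappa/D$. If $D>2+r$, apply Theorem 3.2 with $\lambda=n^{-1/D}$ and small $\eta$. If $D=2+r$, apply it with $\lambda=n^{2\eta}\xi_n$ and arbitrarily small $\eta$. ∎

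## C Proofs of the Lower Bounds

We take $Y\in\{-1,1\}$ with conditional mean $\tau$, where $|\tau|\le3/4$. This experiment is equivalent to an uncensored randomized trial: let $A$ be an independent fair coin and set $T=1+(2A-1)Y/2$. Functions given by formulas below are extended to $\mathbb R^d$ using fixed smooth cutoffs.

Fix a smooth $\psi\ge0$ supported in $[-1/8,1/8]$, with $\psi(0)>0$ and $|\psi'|\le1/2$. For a smooth compactly supported $f$ and $|s|\,\|f'\|_\infty\le1/2$, let $t+\varphi_f(t,s)$ be the solution $y$ of $y+sf(y)=t$. Then $\varphi_f$ is smooth, is compactly supported in $t$, vanishes at $s=0$, and satisfies

$$\varphi_f(t,s)=\int\big[\mathbb 1\{y+sf(y)\le t\}-\mathbb 1\{y\le t\}\big]\,dy.\tag{10}$$

Let $e_1$ be the first coordinate vector, and let $\mathcal C=\{x:0\le x_1\le1/2,\ |x_i|\le x_1\text{ for }i\ge2\}$. The map $x\mapsto x_1^d$ sends Lebesgue measure on this cone to the constant density $2^{d-1}/d$ on $[0,2^{-d}]$.

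### C.1 Theorem 3.3 for $r\le1$

Let $\nu=\max(\kappa,1/r)$, $\lambda=cn^{-1/(2\nu+1)}$ and $a=\lambda^\nu$. Take $X$ uniform on $\mathcal C\cup(\mathcal C-2e_1)$. Set $\tau_0=x_1^d-\lambda$ on the first cone and $\tau_0=-(x_1+2)^d-\lambda$ on the second. Then $\tau_0(X)$ is uniform with density $2^{d-1}$.

Let $\tau_1=\tau_0+a\psi(\tau_0/\lambda)$ on the support. The perturbation is $a$ times a fixed bump in $x_1/\lambda^{1/d}$, so its Hölder norm is $O(a\lambda^{-1/r})=O(1)$. The two distribution functions differ by $2^{d-1}\lambda\varphi_\psi(t/\lambda,a/\lambda)$. This function has $\kappa$-Hölder norm $O(a\lambda^{-\kappa})=O(1)$, and its modulus at zero is of order $a$. Both laws thus belong to the class.

The Kullback–Leibler divergence between the samples is $O(n\lambda a^2)$, which is small for small $c$. Le Cam's method gives $\mathcal R_n\gtrsim n^{-\nu/(2\nu+1)}$.

Expression (1) is concave in $1/j$, and its derivative at $1/j=1$ is $\kappa(2-r)-1\ge0$. Hence $D=D_1$ and $\rho=\nu/(2\nu+1)$. ∎

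### C.2 A Testing Lemma

Fix $j\ge1$. For $v\in\{0,1\}$ and integers $i$, let $z_i^v=\cos\{(2\pi i+\pi v)/j\}$. The average of a trigonometric polynomial of degree less than $j$ over $j$ equally spaced phases is its constant term. Consequently

$$\sum_{i=1}^j\big\{(z_i^0)^q-(z_i^1)^q\big\}=\begin{cases}0,&0\le q<j,\\ j2^{2-j},&q=j.\end{cases}\tag{11}$$

**Lemma C.1.** *Let $E_1,\dots,E_N$ be disjoint sets of $P_X$-mass at most $\mu$. Let $f_{k,1},\dots,f_{k,j}$ be functions on $\mathcal X$, bounded by $a$, with disjoint supports in $E_k$. Under hypothesis $v$, draw $R_1,\dots,R_N$ independently and uniformly from $\{1,\dots,j\}$, and set*

$$\tau=\tau^\circ+\sum_{k,i}z^v_{i+R_k}f_{k,i},$$

*where $\tau^\circ$ is fixed and $|\tau|\le3/4$ always. If $n\mu a^2\le1$, the squared Hellinger distance between the two sample laws is at most $C_jN(n\mu a^2)^j$.*

*Proof.* Given the covariates, the labels in different sets $E_k$ are independent. Fix a set containing $n_k$ observations. Use the component with $v=0$ and $R_k=j$ as the reference law, and call its mean function $\tau_*$.

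Any component has likelihood ratio $\prod_i(1+\delta_iV_i)$, where $\delta_i=(\tau-\tau_*)(X_i)$ and $V_i=Y_i/(1+Y_i\tau_*(X_i))$. Under the reference law, the $V_i$ are independent and centered, with variance at most $3$. Also $|\delta_i|\le2a$.

A product of $q$ of the $\delta_i$ is a trigonometric polynomial of degree at most $q$ in the phase $(2\pi R_k+\pi v)/j$. For $q<j$, its mean does not depend on $v$. The mixture likelihood ratios $L_0,L_1$ satisfy $L_0\ge1/j$, so

$$\mathbb E_*\frac{(L_1-L_0)^2}{L_0}\le4j\sum_{q\ge j}\binom{n_k}{q}(12a^2)^q .$$

Squared Hellinger distance is bounded by this chi-squared divergence and is subadditive over independent blocks. Average over the covariates, using $\mathbb E\binom{n_k}q\le(n\mu)^q/q!$. ∎

### C.3 Theorem 3.3 for $r>1$

We prove that $\mathcal R_n\ge c_jn^{-\kappa/D_j}$ for every fixed $j$ and all large $n$, with the class constant $B$ independent of $j$. Choosing a maximizing $j$ gives (i), and letting $j$ grow gives (ii). Set

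$$\lambda=cn^{-1/D_j},\qquad a=\lambda^{1+(\kappa-1)/j},\qquad L=\lambda^{1/d},\qquad \ell=L/j .$$

*Step 1: the support.* Divide $[-L,L]^d$ into $j^d$ cubes of side $2\ell$, called copies. In each copy, divide the concentric cube of side $\ell$ into $N=M^d$ cells of side $h=\ell/M$, where $M=\lfloor\ell/a^{1/\gamma}\rfloor$. Since $r>1$, we have $M\to\infty$ and $a^{1/\gamma}\le h\le2a^{1/\gamma}$. The core of a cell is its concentric cube of side $h/2$.

The support consists of all cores and the two cones $\pm(\mathcal C+Le_1)$. The cores fill a fraction $2^{-d}$ of each cell and $4^{-d}$ of each copy, and they lie within $O(L)$ of the cones. The volume condition in (C2) therefore holds with a constant depending only on $d$.

*Step 2: the effects.* Choose a smooth $\chi$ equal to one on $[-1/4,1/4]^d$ and supported in $(-1/2,1/2)^d$. Choose a smooth $\omega$ supported in $(-1/2,1/2)$, with $\omega(t)=e^t$ for $|t|\le1/3$. Put $\boldsymbol q=(1,M^{-1},\dots,M^{1-d})$.

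In a copy with center $x^\circ$ and cell centers $x_k$, define $c_k=(\lambda/\ell)\,\boldsymbol q^\top(x_k-x^\circ)$. These numbers are the same in every copy. They are the midpoints of the partition of $[-\lambda/2,\lambda/2]$ into $N$ equal intervals.

Let $\tau$ be the sum of three kinds of terms:

- the function $\operatorname{sign}(x_1)(|x_1|-L)_+^d$;
- in each copy, $\chi\big(\frac{x-x^\circ}{2\ell}\big)\,\frac\lambda\ell\,\boldsymbol q^\top(x-x^\circ)$;
- in each cell, $a\,\chi\big(\frac{x-x_k}h\big)\{y+\zeta z\,\omega(c_k/\lambda)\psi(y)\}$, where $y=\boldsymbol q^\top(x-x_k)/h$.

Here $\zeta>0$ is a small constant depending on $j$. In a copy that is $i$-th along the first axis, $z=z^v_{i+R_k}$.

The three sums have Hölder norms $O(1)$, $O(\lambda\ell^{-\gamma})=o(1)$ and $O(ah^{-\gamma})=O(1)$, since $\gamma<d$. Thus (C3) holds for large $n$ with a constant free of $j$. On a core,

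$$\tau=c_k+wy+a\zeta z\,\omega(c_k/\lambda)\psi(y),\qquad w=a+\lambda/M\le2\lambda .$$

For $x$ uniform on the core and $M\ge3$, the density of $y$ is at most $2$, and equals $2$ on $[-1/8,1/8]$.

*Step 3: the covariate density.* Let $p_v$ be the density of the image under $\tau$ of Lebesgue measure on the cores. It does not depend on the $R_k$, which only permute the values of $z$ among congruent cores.

For small $\zeta$, $\partial\tau/\partial y\ge w/2$. A core then contributes at most $4(h/2)^d/w$ to $p_v(t)$, and only when $|t-c_k|\le w$. At most $3wN/\lambda$ indices $k$ satisfy this inequality. Since $j^dNh^d=\lambda$, we obtain $p_v\le12\cdot2^{-d}\le6$.

Give $X$ the density $2^{d-1}/7$ on the cores and $d\{7-p_0(\tau(x))\}/7$ on the cones. This density is common to both hypotheses, and is bounded above and below in terms of $d$ alone. Under $v=0$, $\tau(X)$ is exactly uniform on $[-2^{-d},2^{-d}]$. Under $v=1$, its density is at most $2^d$. Hence (C2) and (C4) hold.

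*Step 4: the distribution functions.* Let $\Gamma(t)$ be the distribution function of $\tau(X)$ under $v=1$ minus that under $v=0$. By Step 2 and (10),

$$\Gamma(t)=\frac1{7j}\sum_{i=1}^j\frac\lambda N\sum_{k=1}^N\big\{F(t,c_k,z_i^1)-F(t,c_k,z_i^0)\big\},$$

where

$$F(t,c,z)=\varphi_\psi\Big(\frac{t-c}w,\ \frac aw\,\zeta z\,\omega(c/\lambda)\Big).$$

In particular, $\Gamma$ is infinitely differentiable. As a function of $c$, $F$ is supported in $(-\lambda/2,\lambda/2)$. Its derivatives in $(t,c)$ of total order $q$ are $O(w^{-q})$. The grid spacing relative to $w$ is

$$\frac{\lambda}{Nw}\le\frac\lambda{Na}\lesssim a^{r-1},$$

a negative power of $n$. By Euler–Maclaurin summation, we may therefore replace $\frac\lambda N\sum_k$ with $\int dc$. The error, and each fixed $t$-derivative of it, is smaller than any power of $1/n$.

Use (10) and integrate over $c$ before $y$:

$$\begin{aligned}\int F(t,c,z)\,dc&=\iint\big[\mathbb 1\{c+wy+a\zeta z\omega(c/\lambda)\psi(y)\le t\}-\mathbb 1\{c+wy\le t\}\big]\,dc\,dy\\&=\lambda\int_{-1/8}^{1/8}\varphi_\omega\Big(\frac{t-wy}\lambda,\ \frac a\lambda\,\zeta z\,\psi(y)\Big)dy .\end{aligned}$$

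Expand $\varphi_\omega$ in its second argument. By (11), all orders below $j$ cancel in $\Gamma$. Since $\lambda(a/\lambda)^j=\lambda^\kappa$,

$$\|\Gamma^{(q)}\|_\infty\le C_{j,q}\,\zeta^j\lambda^{\kappa-q},\qquad 0\le q\le\lceil\kappa\rceil .$$

By interpolation, the $\kappa$-Hölder norm of $\Gamma$ is at most one for small $\zeta$. This proves (C5) in the stronger form stated in the theorem.

Lagrange inversion gives, for $|t|\le1/4$,

$$\partial_s^j\varphi_\omega(t,0)=(-1)^j(\omega^j)^{(j-1)}(t)=(-1)^jj^{j-1}e^{jt}.$$

We have $|wy/\lambda|\le1/4$ and $\psi\ge0$. By (11), the order-$j$ term of $\Gamma(0)$ therefore has modulus at least $c_j'\zeta^j\lambda^\kappa$. The Taylor remainder is $O_j(\zeta^{j+1}\lambda^\kappa)$. Fixing $\zeta$ small gives $|\Gamma(0)|\gtrsim_j\lambda^\kappa$.

*Step 5: testing.* Apply Lemma C.1, with $E_k$ the union of the $k$-th cores of all copies. Up to constants depending on $j$, we have $\mu\asymp a^r$ and $N\asymp\lambda a^{-r}$. Thus

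$$N(n\mu a^2)^j\asymp\lambda a^{-r}(na^{2+r})^j=(n\lambda^{D_j})^j .$$

This is small for small $c$, which also ensures $n\mu a^2\le1$. The value of $\theta$ is constant under each hypothesis, and the two values differ by $|\Gamma(0)|$. Le Cam's method gives $\mathcal R_n\gtrsim_j\lambda^\kappa$. ∎

### C.4 Proof of Theorem 3.4

Lemma 3.1 gives the upper bound.

For the lower bound, fix $j\ge2$ and $z^\circ\in(\cos(\pi/j),1)$, and put $c_j=\min_{i,v}|z_i^v-z^\circ|>0$. Use the support of Section C.3 with $a=\lambda$ and $L=(c_j\lambda)^{\alpha/d}$, and take $X$ uniform on it. Here $M\to\infty$ because $\alpha<r$. Let $\tau$ be $\frac12\operatorname{sign}(x_1)(|x_1|-L)_+^{d/\alpha}$ plus, in each cell, $\lambda\chi((x-x_k)/h)(z-z^\circ)$.

Condition (C3) holds because $d/\alpha>\gamma$. The cones contribute $O(t^\alpha)$ to $\mathbb P(|\tau|\le t)$. The cores have mass $O((c_j\lambda)^\alpha)$, and $|\tau|\ge c_j\lambda$ on them. So (C4) also holds with a constant free of $j$.

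Under $v=0$, a fraction $1/j$ of the cores has positive effect. Under $v=1$, none does. The two values of $\theta$ therefore differ by an amount of order $\lambda^\alpha$. Since $N\asymp\lambda^{\alpha-r}$ and $\mu\asymp\lambda^r$, Lemma C.1 makes the hypotheses indistinguishable when

$$\lambda=c\,n^{-1/\{2+r-(r-\alpha)/j\}} .$$

Letting $j$ grow gives the lower bound $n^{-\alpha/(2+r)-o(1)}$. Moving mass of order $n^{-1/2}$ between the two cones, with $\tau$ fixed, gives the lower bound $n^{-1/2}$. ∎

## D Proof of Corollary 3.5

(i) Each entry of $\boldsymbol f$ is a difference of two ratios $\theta_g/\theta_1$, with denominators bounded away from zero. Each group has a sample of order $n$, except with exponentially small probability. Theorem 3.3 therefore applies.

Let $\Sigma=\mathbb E\boldsymbol b\boldsymbol b^\top$ and $\widetilde\beta=\Sigma^{-1}\mathbb E[\boldsymbol bY]$. Both are estimable at the root-$n$ rate. Projection onto the constraint set gives

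$$\beta^*=\widetilde\beta-\operatorname{sign}(\boldsymbol f^\top\widetilde\beta)\,\big(|\boldsymbol f^\top\widetilde\beta|-\delta\big)_+\frac{\Sigma^{-1}\boldsymbol f}{\boldsymbol f^\top\Sigma^{-1}\boldsymbol f}.$$

This is Lipschitz in $(\Sigma,\widetilde\beta,\boldsymbol f)$ near the permitted values, which proves (i).

(ii) Take $\boldsymbol b=(S\,\mathbb 1\{X_1>2\},\,1-S)^\top$ and $\mathbb P(S=1)=1/2$. Let $E=[3,4]\times[0,1]^{d-1}$, and set $\tau=1/2$ on $E$ in both groups. Group $0$ is uniform on $E$. Group $1$ is an equal mixture of the uniform law on $E$ and a law from Section C.1 or C.3, whose share of beneficiaries is $\theta$.

All assumptions hold for large $B$, since the curves $\theta_g(\cdot)$ of the basis functions are constant near zero. Direct calculation with $\delta=0$ gives

$$\boldsymbol f=\Big(\frac1{1+\theta},\,-1\Big)^\top,\qquad \beta_2^*=\frac{3+\theta}{2(1+\theta)^2+4}\ge\frac13,\qquad \beta_1^*=(1+\theta)\beta_2^* .$$

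Thus $\theta$ is a Lipschitz function of $\boldsymbol f$, and also of $\beta^*$. The added observations have the same law under both hypotheses, so the lower bounds transfer. ∎
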